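\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{Assumption}
\newtheorem{example}{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\newcommand\oS{\mathsf S}
\newcommand\oT{\mathsf T}
\newcommand\oP{\mathsf P}
\newcommand\oQ{\mathsf Q}
\newcommand\oI{\mathsf I}
\newcommand\sX{\mathsf X}
\newcommand\sZ{\mathsf Z}
\newcommand\RR{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\EE{\mathbb E}
\newcommand\cC{\mathcal C}
\newcommand\cD{\mathcal D}
\newcommand\cF{\mathcal F}
\newcommand\cR{\mathcal R}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Asynchronous Distributed Optimization without Lagrange Multipliers:\\
Almost Sure Convergence and Size-Free Bounds for the Randomized ADMM}
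\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networked agents can minimize the sum of their private convex costs by a
randomized Alternating Direction Method of Multipliers (ADMM), in which
small groups of agents wake up at random. The convergence theory of this
method measures the distance to a Lagrange multiplier. A multiplier may fail
to exist, and it is typically very large on a large network. We give an
analysis which does not use one. If the set of minimizers is nonempty and
bounded, the estimates of all agents reach a consensus and approach this set
almost surely. No qualification condition is required, and the dual variables
may diverge. For independent, identically distributed Lipschitz costs on a
graph of bounded degree, the same analysis bounds the excess risk of the last
iterate by the statistical error plus a negative power of the number of
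activations per agent, uniformly in the size and the spectral gap of the
network.
\end{abstract}

\section{Introduction}

Let a finite set $V$ of agents, linked by a graph, cooperate in order to solve
\begin{equation}
\label{eq:pb}
\min_{u\in\sX}\ \sum_{v\in V} f_v(u),
\end{equation}
where $\sX$ is a Euclidean space. The convex function $f_v$ is private to
agent $v$. It may take the value $+\infty$, and so encode private constraints.

Iutzeler, Bianchi, Ciblat and Hachem \cite{IBCH} proposed an asynchronous ADMM
for this problem. They identified it with random Gauss-Seidel iterations of
the Douglas-Rachford operator, and showed that a weighted squared distance to
any fixed point of that operator is a supermartingale. This argument has since
been extended to general sampling rules \cite{CP}, primal-dual methods
\cite{BHI}, delayed information \cite{ARock} and lossy links \cite{BCST}.
Ergodic rates were obtained in \cite{WO}. All these results start from a fixed
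point, which in the present setting is a minimizer together with a Lagrange
multiplier for the consensus constraints. There are two basic situations in
which this starting point is of no use.

In the first one, \emph{there is no multiplier}. Its existence depends on how
the private constraint sets meet, which no agent can check alone. Convergence
is announced in \cite{IBCH} for all closed convex costs whose sum attains its
minimum, but \cite[Lemma~3]{IBCH}, which supplies the fixed point, implicitly
uses a qualification condition. Without one, the lemma and the announced
conclusion can both fail (Examples~\ref{ex:discs} and~\ref{ex:unbounded}).

In the second one, \emph{the network is large}. Take a path of $n$ agents with
costs $\frac12(u-c_v)^2$ and i.i.d.\ data $c_v$. The multipliers are partial
sums of the centered data, and their mean square is of order $n$ per edge. The
supermartingale bound of \cite{IBCH} is then uninformative until every edge
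has been used about $n$ times.

Several works study splitting methods without fixed points. For deterministic
Douglas-Rachford iterations under strong duality, Ryu, Liu and Yin \cite{RLY}
prove that the objective values approach the optimum in the Ces\`aro sense and
along a subsequence. Bauschke and Moursi \cite{BM} treat inconsistent problems
whose shifted version has a primal-dual solution. Andrews, Carpentier and
Taylor \cite{ACT} remove qualification conditions for the augmented Lagrangian
method, which, unlike ADMM, is an ascent method for the dual function. The
closest work on random iterations is by Paeng, Park and Ryu \cite{PPR}. They
find the almost sure limit of the state divided by the number of iterations.
For the problems considered here that limit is zero, and it does not locate
the estimates. As for large networks, bounds which do not involve the spectral
gap are known for averaging \cite{BBG} and for stochastic gradient methods
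with smooth costs \cite{VHJ}. We know of none for the asynchronous ADMM.

\noindent{\bf Contributions.} We treat both situations, without modifying the
algorithm. First, we prove that random Gauss-Seidel iterations of the
Douglas-Rachford operator of any two closed convex functions approach the set
of minimizers almost surely, as soon as this set is nonempty and bounded
(Theorem~\ref{theo:main}). In particular, whenever~(\ref{eq:pb}) has a unique
solution, the asynchronous ADMM converges to it almost surely, for every
penalty, initial point and choice of activation probabilities
(Theorem~\ref{theo:admm}). Second, let $n$ agents on a connected graph of
bounded degree hold i.i.d.\ Lipschitz costs, and let the edges be activated at
comparable rates. After $t$ activations per agent, the mean excess risk of the
current estimates is $O(n^{-1/2}+t^{-\beta})$, where the constant and
$\beta>0$ do not depend on the size or the spectral gap of the graph
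(Theorem~\ref{theo:large}).

The main difficulty comes from the randomness. The residual of a deterministic
iteration decreases, whereas the random residual may have bursts, and it acts
on the objective through dual variables which are unbounded. We show that
bursts carry little energy, so that the random path follows a deterministic
orbit over long windows. Along such an orbit, one visit far from the
minimizers forces many earlier ones, and together they would decrease the norm
of the state by more than is possible.
\smallskip

Section~\ref{sec:pb} describes the algorithm and gives three examples which
delimit the results. Section~\ref{sec:mean} studies the iteration obtained by
averaging over the activations. The main theorem is proved in
Section~\ref{sec:random} and applied to the ADMM in Section~\ref{sec:admm}.
Section~\ref{sec:large} deals with large networks.

\subsection*{Notations}

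All spaces are finite dimensional, and products carry the sum of the inner
products. For $A\subset V$, $\sX^A$ is the space of maps from $A$ to $\sX$,
and $u1_A$ is the constant map equal to $u$. The function $\iota_B$ vanishes
on $B$ and is $+\infty$ elsewhere. We write
$\prox_h(\zeta)=\argmin_u h(u)+\frac12\|u-\zeta\|^2$ and $a_+=\max(a,0)$. The
letter $C$ denotes finite constants which may change from line to line.

\section{Asynchronous Optimization on a Graph}
\label{sec:pb}

Let $G=(V,E)$ be the communication graph. As in \cite{IBCH}, we are given
nonempty subsets $A_1,\dots,A_L$ of $V$, called \emph{components}, within
which averages can be computed. Let $\xi^k\subset\{1,\dots,L\}$ be the set of
components which are active at time $k$.

\begin{hyp}
\label{hyp:f}
The functions $f_v$ are closed, proper and convex. The minimum
in~(\ref{eq:pb}) is finite, and the set $\sX^\star$ of minimizers is nonempty
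and bounded.
\end{hyp}

\begin{hyp}
\label{hyp:graph}
The components cover $V$, and the union of the subgraphs they induce is
connected.
\end{hyp}

\begin{hyp}
\label{hyp:xi}
The sets $(\xi^k)_{k\geq1}$ are i.i.d., and
$p_\ell\triangleq\PP[\ell\in\xi^1]>0$ for every $\ell$.
\end{hyp}

The setting of \cite{IBCH} is the case where $\xi^k$ is a singleton. We put
$\cF_k=\sigma(\xi^1,\dots,\xi^k)$, $p_{\min}=\min_\ell p_\ell$, and we fix
\[
\kappa\geq \max_\ell p_\ell/p_{\min},\qquad \gamma\triangleq 1/(64\kappa).
\]

Component $\ell$ holds $\bar z_\ell^k\in\sX$ and
$\lambda^k_\ell\in\sX^{A_\ell}$. Their initial values are arbitrary, subject
to $\sum_{v\in A_\ell}\lambda_\ell^0(v)=0$. Given a penalty $\rho>0$, the
\emph{estimate} $x^k(v)$ of agent $v$ is the minimizer of
\begin{equation}
\label{eq:x}
u\mapsto f_v(u)+\sum_{\ell:\,v\in A_\ell}
\Bigl(\ip{\lambda_\ell^k(v)}{u}+\frac\rho2\|u-\bar z_\ell^k\|^2\Bigr).
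\end{equation}
It depends only on variables known to $v$, and it is the value that $v$ sends
when it next wakes up.

\smallskip
\noindent{\bf Asynchronous ADMM} \cite{IBCH}: \hrulefill\\
For every $\ell\in\xi^{k+1}$ and every $v\in A_\ell$,
\begin{align*}
\bar z_\ell^{k+1}&=\frac1{|A_\ell|}\sum_{w\in A_\ell}x^k(w),\\
\lambda_\ell^{k+1}(v)&=\lambda_\ell^k(v)+\rho\,(x^k(v)-\bar z_\ell^{k+1}).
\end{align*}
The other components keep their variables.

\noindent\hrulefill
\smallskip

Dividing the costs and the $\lambda_\ell^k$ by $\rho$, we assume from now on
that $\rho=1$.

\begin{example}[No multiplier]
\label{ex:discs}
On $\RR^2$, let $f_1(a,b)=b+\iota_{B_+}(a,b)$ and $f_2=\iota_{B_-}$, where
$B_\pm$ is the closed unit disc centered at $(\pm1,0)$. The origin is the only
minimizer, so Assumption~\ref{hyp:f} holds. A multiplier would require
$0\in\partial f_1(0)+\partial f_2(0)$, but this set is $\RR\times\{1\}$.
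\end{example}

\begin{example}[Boundedness cannot be dropped]
\label{ex:unbounded}
We use a duality gap, as do the counterexamples of \cite{RLY}. Let
$V=A_1=\{1,2\}$, $L=1$ and $\sX=\RR^3$. Let $B$ be the cone
$\{(a,b,c):a,b\geq0,\ c^2\leq ab\}$, and put $f_1(a,b,c)=-2c+\iota_B(a,b,c)$
and $f_2(a,b,c)=f_1(-a,b,c)$. Then $\sX^\star=\{(0,b,0):b\geq0\}$. Suppose
that $\bar z_1^k=(0,b,1)$ and $\lambda_1^k(1)=-\lambda_1^k(2)=(b,0,0)$, and
let $b'>0$ solve $b'-1/b'=b$. The estimate $x^k(1)$ is the projection of
$(-b,b,3)$ on $B$. It equals $(1/b',b',1)$, because the difference
$(-b',-1/b',2)$ is normal to $B$ at that point. Likewise
$x^k(2)=(-1/b',b',1)$. The next state therefore has the same form, with $b'$
in place of $b$. The estimates stay at distance at least $1$ from $\sX^\star$
forever.
\end{example}

\begin{example}[Randomization can destroy convergence]
\label{ex:infeasible}
Let $\sX=\RR$, $A_1=\{1,2\}$, $A_2=\{2,3\}$, $f_1=\iota_{\{-1\}}$, $f_2=0$ and
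$f_3=\iota_{\{1\}}$, an infeasible problem. Start from zero. If both
components are always active, then $x^k(2)=0$ by symmetry. If one component is
drawn at a time, then almost surely $x^k(2)$ has no limit. Indeed, if
$x^k(2)\to x$, the $\bar z_\ell^k$ converge. As
$x^k(2)=\frac12\sum_\ell(\bar z_\ell^k-\lambda_\ell^k(2))$, its jumps at the
two kinds of activations tend to $(-1-x)/4$ and $(1-x)/4$, which cannot both
vanish. So, without a fixed point, convergence does not pass automatically
from the synchronous method to the asynchronous one.
\end{example}

\section{The Mean Iteration}
\label{sec:mean}

\subsection{General facts}

In this section and the next one, $\sZ=\sZ_1\times\dots\times\sZ_L$ is any
product of Euclidean spaces.

\begin{hyp}
\label{hyp:F}
The functions $F,g:\sZ\to(-\infty,+\infty]$ are closed, proper and convex.
Their sum is proper, and $\sZ^\star\triangleq\argmin(F+g)$ is nonempty and
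bounded.
\end{hyp}

To each $\zeta\in\sZ$ we attach
\[
z=\prox_g(\zeta),\quad y=\prox_F(2z-\zeta),\quad r=z-y .
\]
We write $y(\zeta)$, $r(\zeta)$ when the argument matters, and $y',r'$ for the
values at $\zeta'$. The Douglas-Rachford operator is
$\oS(\zeta)=\zeta-r(\zeta)$. The map $y$ is $1$-Lipschitz, and $\oS$ and $r$
are firmly non-expansive \cite{LM}:
\begin{equation}
\label{eq:fne}
\ip{r-r'}{\zeta-\zeta'}\geq\|r-r'\|^2 .
\end{equation}
Translating the origin of $\sZ$ translates $\zeta$, $y$ and $z$ and leaves $r$
unchanged. Adding a constant to $F$ as well, we assume that
$0\in\sZ^\star$ and $F(0)+g(0)=0$. Define
\begin{gather*}
e=F(y)+g(z),\qquad \Delta=\dist(y,\sZ^\star),\\
K=e-\ip r\zeta+\tfrac12\|r\|^2 .
\end{gather*}
The function $K$ differs by $\ip rz$ from the Douglas-Rachford envelope of
\cite{PSB}. The first inequality below is known, see \cite[Lemma~4]{RLY}.

\begin{lemma}
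\label{lem:K}
For all $\zeta,\zeta'\in\sZ$,
\begin{gather}
e\leq\ip r\zeta-\|r\|^2,\qquad K\leq0,\label{eq:K1}\\
K'-K\geq\ip r{y'}-\ip{r'}y-\ip{r'}{\zeta'-\zeta},\label{eq:K2}\\
|K'-K|\leq(\|r\|+\|r'\|)(\|y\|+\|y'\|+\|\zeta'-\zeta\|).\label{eq:K3}
\end{gather}
\end{lemma}
\begin{proof}
Put $\lambda=\zeta-z=\zeta-y-r$. Then $\lambda\in\partial g(z)$ and
$r-\lambda\in\partial F(y)$. The two subgradient inequalities at the origin
add up to $0\geq e-\ip r{y+\lambda}$, which gives~(\ref{eq:K1}). At $y'$ and
$z'$ they add up to
\begin{align*}
e'-e&\geq\ip r{y'-y}+\ip\lambda{r'-r}\\
&=\ip r{y'}-\ip{r'}y+\ip{\zeta-r}{r'-r}.
\end{align*}
By the definition of $K$, this is~(\ref{eq:K2}) with an additional term
$\frac12\|r'-r\|^2$ on the right. Using~(\ref{eq:K2}) in both directions
gives~(\ref{eq:K3}).
\end{proof}

\begin{lemma}
\label{lem:coercive}
For every $a>0$ there is $c>0$ with the following property. For every
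$\varepsilon>0$ there is $C_\varepsilon$ such that, for all $\zeta$,
\begin{equation}
\label{eq:coercive}
e+C_\varepsilon\|r\|+\varepsilon\geq c\,\Delta\,\mathbf 1_{\{\Delta\geq a\}} .
\end{equation}
\end{lemma}
\begin{proof}
Let $H_j(u)=F(u)+\inf_{u'}\{g(u')+j\|u-u'\|\}$. For large $j$ the infimum is
finite, convex and Lipschitz in $u$, so $H_j$ is closed and convex. As $g$ is
the supremum of its affine minorants, $H_j$ increases pointwise to $F+g$.
Choose $c>0$ such that $F+g>ca$ on the compact set
$\Sigma=\{u:\dist(u,\sZ^\star)=a\}$. By compactness, for $j$ large enough,
$H_j>ca$ on $\Sigma$ and $H_j>-\varepsilon$ on
$\{u:\dist(u,\sZ^\star)\leq a\}$.

If $\Delta\geq a$, let $u^\star$ be the projection of $y$ on $\sZ^\star$. The
point $u^\star+(a/\Delta)(y-u^\star)$ lies in $\Sigma$ and
$H_j(u^\star)\leq0$, so convexity gives $H_j(y)\geq c\Delta$. Finally,
$e+j\|r\|\geq H_j(y)$ for every $\zeta$.
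\end{proof}

Let $\oP$ multiply the $\ell$th block by $p_\ell$. Following \cite{IBCH}, we
use the inner product $\zeta\bullet\zeta'=\ip\zeta{\oP^{-1}\zeta'}$ and its
norm $\tn\cdot\geq\|\cdot\|$. The \emph{mean operator} is
\[
\oT\zeta\triangleq\zeta-\oP\,r(\zeta).
\]
Expanding the squares and using $\oP\leq\oI$, (\ref{eq:fne})
and~(\ref{eq:K1}), we get
\begin{gather}
\tn{\oT\zeta-\oT\zeta'}^2\leq\tn{\zeta-\zeta'}^2-\|r-r'\|^2,\label{eq:T1}\\
\tn{\oT\zeta}^2-\tn\zeta^2\leq2K-2e\leq-2e.\label{eq:T2}
\end{gather}

\subsection{Two bounds on the displacement}

Let $\theta^j=\oT^j\theta^0$ be any orbit, and let $y_j,r_j,e_j,K_j$ be the
values at $\theta^j$. Put
\[
d_j=\theta^{j+1}-\theta^j=-\oP r_j,\qquad\delta_j=\tn{d_j}^2,
\]
so that $\ip{r_j}u=-d_j\bullet u$ for every $u$. By~(\ref{eq:T1}),
\begin{equation}
\label{eq:delta}
\tn{d_{j+1}-d_j}^2\leq\|r_{j+1}-r_j\|^2\leq\delta_j-\delta_{j+1}.
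\end{equation}
Hence $\delta_j$ is nonincreasing, $\delta_{j+1}\leq d_j\bullet d_{j+1}$, and
\begin{equation}
\label{eq:kappa}
\|r_j\|^2\leq\delta_j/p_{\min}\leq\kappa\|r_0\|^2 .
\end{equation}
The next two lemmas bound the motion of the whole state by the size of its
primal part $y$. The first one concerns single steps.

\begin{lemma}
\label{lem:short}
Put $b_k=\sqrt{k\delta_k}$. Let $k\geq1/p_{\min}$, and suppose that
$e_j\geq-B$ and $\|y_j\|\leq R$ for $k\leq j\leq4k$. Then
\[
b_{4k}^2\leq2B+\tn{\theta^k}^2/k+12R\,b_k .
\]
\end{lemma}
\begin{proof}
Summing the first inequality of~(\ref{eq:T2}) over $k\leq j<2k$ shows that
$K_m\geq-B-\tn{\theta^k}^2/(2k)$ for some $m\in[k,2k)$. Put
$U_j=K_j-\ip{r_j}{y_j}$. Inequality~(\ref{eq:K2}) for the pair
$(\theta^j,\theta^{j+1})$ reads
\[
d_j\bullet d_{j+1}\leq U_{j+1}-U_j+\ip{r_{j+1}-r_j}{y_j+y_{j+1}} .
\]
Sum over $m\leq j<4k$. The left side is at least $2k\delta_{4k}$. On the
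right, $K_{4k}\leq0$, and~(\ref{eq:kappa}) gives
$|\ip{r_j}{y_j}|\leq Rb_k$ for $j=m$ and $j=4k$. By~(\ref{eq:delta}) and the
Cauchy-Schwarz inequality, $\sum_j\|r_{j+1}-r_j\|\leq\sqrt3\,b_k$. Thus
$2k\delta_{4k}\leq-K_m+6Rb_k$.
\end{proof}

The second one concerns long lags. It remains useful when the individual steps
are too large to be simply added up.

\begin{lemma}
\label{lem:long}
Let $1\leq u\leq N$ be integers. Suppose that $\tn{y_j}\leq R$ and
$|K_i-K_j|\leq\omega$ for $0\leq i,j<N+u$. Then
\begin{multline*}
\frac1N\sum_{i=0}^{N-1}\tn{\theta^{i+u}-\theta^i}^2\\
\leq16R^2+2u\delta_0+\frac{2u^2}N\bigl(\omega+4R\sqrt{\delta_0}\bigr).
\end{multline*}
\end{lemma}
\begin{proof}
Put $D_i=\tn{\theta^{i+u}-\theta^i}$. By~(\ref{eq:K2}),
\[
d_j\bullet(\theta^j-\theta^i)\leq K_j-K_i-d_j\bullet y_i+d_i\bullet y_j .
\]
We sum over $0\leq i<N$ and $i\leq j<i+u$. The left side equals
$\frac12(\tn{\theta^{j+1}-\theta^i}^2-\tn{\theta^j-\theta^i}^2-\delta_j)$, so
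its sum is at least $\frac12\sum_iD_i^2-\frac12Nu\delta_0$.

For a fixed value $s$ of $j-i$, the terms $K_j-K_i$ add up to
$\sum_{i<s}(K_{N+i}-K_i)\leq s\omega$. Their total is at most $u^2\omega/2$.
Summing first over $j$, the terms $-d_j\bullet y_i$ contribute at most
$R\sum_iD_i$. For the terms $d_i\bullet y_j$, sum first over $i$. If
$u-1\leq j<N$, the sum of the $d_i$ has norm $D_{j+1-u}$. For each of the
other values of $j$, of which there are fewer than $2u$, it has norm at most
$u\sqrt{\delta_0}$. Altogether,
\[
\sum_iD_i^2\leq4R\sum_iD_i+Nu\delta_0+u^2\bigl(\omega+4R\sqrt{\delta_0}\bigr).
\]
We conclude with $4RD_i\leq\frac12D_i^2+8R^2$.
\end{proof}

\subsection{The reference orbit}

Fix $\zeta^0\in\sZ$ and put $\eta^k\triangleq\oT^k\zeta^0$. This slowly moving
point will take the place of the missing fixed point.

\begin{lemma}
\label{lem:ref}
We have $\tn{\eta^k}=o(\sqrt k)$ and $\|r(\eta^k)\|=O(k^{-1/2})$, and the
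sequence $y(\eta^k)$ is bounded.
\end{lemma}
\begin{proof}
Use the above notations with $\theta^j=\eta^j$. The $r_j$ are bounded, so the
$e_j$ are bounded below by~(\ref{eq:coercive}), and $\tn{\eta^k}^2=O(k)$
by~(\ref{eq:T2}). Let $\delta_\infty=\lim\delta_j$. We use a classical
argument \cite{RS}. By~(\ref{eq:delta}), $d_{j+1}-d_j\to0$, so for every $m$,
\[
m\sqrt{\delta_\infty}=\lim_j\tn{\eta^{j+m}-\eta^j}\leq\tn{\eta^m-\eta^0}.
\]
The right side is $O(\sqrt m)$, hence $r_j\to0$. Now~(\ref{eq:coercive}) gives
$\liminf e_j\geq0$, and~(\ref{eq:T2}) gives $\tn{\eta^k}^2=o(k)$.

By~(\ref{eq:K1}) and~(\ref{eq:coercive}) with $a=\varepsilon=1$,
\begin{equation}
\label{eq:ybound}
\|y_j\|\leq C(1+\|r_j\|\,\|\eta^j\|).
\end{equation}
Lemma~\ref{lem:short} thus applies with a fixed $B$ and $R=C+o(1)\,b_k$. It
yields $b_{4k}^2\leq C+\frac12b_k^2$ for all $k$ beyond some $k_0$. So $b_k$
is bounded along $k=4^ik_0$, and then along all $k$ because $\delta_k$ is
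nonincreasing. The last claim follows from~(\ref{eq:ybound}).
\end{proof}

\section{Random Gauss-Seidel Iterations without Fixed Points}
\label{sec:random}

Let Assumptions~\ref{hyp:xi} and~\ref{hyp:F} hold. Denote by $\oQ_\xi$ the
orthogonal projection on the blocks $\ell\in\xi$. The random Gauss-Seidel
iterations of $\oS$ are
\begin{equation}
\label{eq:GS}
\zeta^{k+1}=\zeta^k-\oQ_{\xi^{k+1}}\,r(\zeta^k).
\end{equation}
Note that $\EE[\zeta^{k+1}|\cF_k]=\oT\zeta^k$. We put
$q_k\triangleq\|r(\zeta^k)\|^2$. As $r$ is $1$-Lipschitz, $q_{k+1}\leq4q_k$.

\subsection{Comparison with the mean iteration}

For equal probabilities $p_\ell$, the computation behind~(\ref{eq:onestep})
appears in \cite[Lemma~4.2 and Section~4.5]{PPR}.

\begin{lemma}
\label{lem:compare}
{\it i)} For bounded stopping times $\sigma\leq\sigma'$,
\begin{multline}
\label{eq:restart}
\EE\Bigl[\tn{\zeta^{\sigma'}-\oT^{\sigma'-\sigma}\zeta^\sigma}^2
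+\frac12\sum_{\sigma\leq k<\sigma'}q_k\Bigr]\\
\leq8\kappa\,\EE[(\sigma'-\sigma)\,q_\sigma].
\end{multline}
{\it ii)} For every $m$,
\begin{equation}
\label{eq:global}
\EE\Bigl[\tn{\zeta^m-\eta^m}^2+\frac12\sum_{k<m}q_k\Bigr]
\leq8\sum_{k<m}\|r(\eta^k)\|^2,
\end{equation}
and the right side is $O(\log m)$.\\
{\it iii)} Almost surely,
$\tn{\zeta^m-\eta^m}^2+\sum_{k<m}q_k=O(\log^3m)$.
\end{lemma}
\begin{proof}
Let $\theta$ be $\cF_k$-measurable, $r=r(\zeta^k)$ and $r'=r(\theta)$. We have
$\EE[\tn{\oQ_{\xi^{k+1}}r}^2|\cF_k]=\|r\|^2$. With~(\ref{eq:fne}), this gives
\begin{align}
&\EE[\tn{\zeta^{k+1}-\oT\theta}^2|\cF_k]-\tn{\zeta^k-\theta}^2\nonumber\\
&\quad=-2\ip{\zeta^k-\theta}{r-r'}+\|r\|^2-\ip{2r-r'}{\oP r'}\nonumber\\
&\quad\leq-\|r\|^2+\ip{2r-r'}{(2\oI-\oP)r'}\nonumber\\
&\quad\leq-\|r\|^2+4\|r\|\|r'\|\leq-\tfrac12q_k+8\|r'\|^2 .\label{eq:onestep}
\end{align}
For {\it i)}, take $\theta=\oT^{k-\sigma}\zeta^\sigma$ on the event
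$\{\sigma\leq k<\sigma'\}\in\cF_k$, use~(\ref{eq:kappa}), and sum over $k$.
For {\it ii)}, take $\theta=\eta^k$ and use Lemma~\ref{lem:ref}. The same
choice shows that
$\tn{\zeta^k-\eta^k}^2+8\sum_{k\leq j<m}\|r(\eta^j)\|^2$ is a nonnegative
supermartingale for $k\leq m$. By the maximal inequality and Markov's
inequality, the probability that $\max_{k\leq m}\tn{\zeta^k-\eta^k}^2$ or
$\sum_{k<m}q_k$ exceeds $\log^3m$ is $O(\log^{-2}m)$. The Borel-Cantelli lemma
along the powers of $2$ gives {\it iii)}.
\end{proof}

\subsection{Bursts of the residual}

Lemma~\ref{lem:compare} does not say that $\sum_kq_k$ is finite, and it does
not prevent this sum from concentrating on short intervals. We exclude the
latter by a self-improvement of~(\ref{eq:restart}), in the spirit of Gehring's
lemma \cite{Gehring}. Let $I_t$ be the set of nonnegative integers in
$[t-4t^{3/4},t]$, and put $\alpha=\gamma/40$.

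\begin{lemma}
\label{lem:burst}
Almost surely, $\sum_{k\in I_t}q_k\leq t^{-\alpha}$ for all large $t$.
\end{lemma}
\begin{proof}
Let $m$ be a power of $2$ and $h_0=m^{-9/10}$. Let $\sigma$ be the first time
$k\geq m/2$ with $q_k\leq h_0$, capped at $4m$. For $h\geq h_0$, define
\[
\Phi(h)=\EE\!\!\sum_{\sigma\leq k<4m}\!\!(q_k-h)_+,\quad
\Psi(h)=\EE\!\!\sum_{\sigma\leq k<4m}\!\!\mathbf 1_{\{q_k>h\}} .
\]
Split $\{k\in[\sigma,4m):q_k>h\}$ into its successive maximal intervals
$[\sigma_i,\sigma_i')$, with $\sigma_i=\sigma_i'=4m$ when there is no $i$th
interval. The endpoints are stopping times. If $\sigma_i<4m$, then
$q_{\sigma_i-1}\leq h$, and so $q_{\sigma_i}\leq4h$.
Applying~(\ref{eq:restart}) to each interval and summing, we obtain
\[
\Phi(h)\leq64\kappa\,h\,\Psi(h)=h\,\Psi(h)/\gamma .
\]
The function $\Phi$ is Lipschitz, and $\Phi'=-\Psi$ almost everywhere. Hence
$h^\gamma\Phi(h)$ is nonincreasing. For $h=m^{-4/5}$, it follows
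from~(\ref{eq:global}) that $\Phi(h)\leq Cm^{-\gamma/10}\log m$.

By Markov's inequality and the Borel-Cantelli lemma, almost surely
$\sum_{\sigma\leq k<4m}(q_k-h)_+\leq m^{-\gamma/20}$ for all large $m$. Also
$\sigma\leq m$ for all large $m$, by Lemma~\ref{lem:compare}{\it iii)}. If $m$
is large and $2m\leq t<4m$, then $I_t\subset[m,4m)$ and
\[
\sum_{k\in I_t}q_k\leq(4t^{3/4}+1)\,m^{-4/5}+m^{-\gamma/20}\leq t^{-\alpha}.
\]
\end{proof}

As a consequence, the random path is an asymptotic pseudotrajectory \cite{BH}
of $\oT$, over windows of length much larger than $\sqrt t$.

\begin{lemma}
\label{lem:shadow}
Almost surely,
\[
\lim_{t\to\infty}\ \max_{s,k\in I_t,\ s\leq k}
\tn{\zeta^k-\oT^{k-s}\zeta^s}=0 .
\]
\end{lemma}
\begin{proof}
Fix $t$ and $s\in I_t$. For $s\leq k\leq t$, put $\theta^k=\oT^{k-s}\zeta^s$
and $D_k=\tn{\zeta^k-\theta^k}^2$. The vector
$\nu^{k+1}=\zeta^{k+1}-\oT\zeta^k$ is centered given $\cF_k$, and
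$\tn{\nu^{k+1}}^2\leq Cq_k$. By~(\ref{eq:T1}),
\begin{equation}
\label{eq:D}
D_{k+1}\leq D_k+Y_{k+1}+Cq_k,
\end{equation}
where $Y_{k+1}=2(\oT\zeta^k-\oT\theta^k)\bullet\nu^{k+1}$ is a martingale
difference with $Y_{k+1}^2\leq CD_kq_k$.

Let $\tilde Y_{k+1}$ equal $Y_{k+1}$ when $D_k\leq1$ and
$\sum_{j=s}^kq_j\leq t^{-\alpha}$, and $0$ otherwise. These are again
martingale differences, and $\sum_k\tilde Y_{k+1}^2\leq Ct^{-\alpha}$ surely.
Let $Y^*$ be the largest modulus of their partial sums. The inequalities of
Doob and Burkholder \cite[Ch.~2]{HH} give
$\EE(Y^*)^b\leq C_b\,\EE(\sum_k\tilde Y_{k+1}^2)^{b/2}$ for $b\geq2$. With
$b=12/\alpha$, we get $\PP[Y^*>t^{-\alpha/4}]\leq Ct^{-3}$.

This bound is summable over all pairs $(s,t)$. So almost surely, for all large
$t$ and all $s\in I_t$, we have $Y^*\leq t^{-\alpha/4}$ as well as the
conclusion of Lemma~\ref{lem:burst}. Starting from $D_s=0$, induction
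in~(\ref{eq:D}) then shows that $\tilde Y_{k+1}=Y_{k+1}$ for $s\leq k<t$, and
that $D_k\leq t^{-\alpha/4}+Ct^{-\alpha}\leq1$ for $s\leq k\leq t$.
\end{proof}

\subsection{Almost sure convergence}

\begin{theo}[Main result]
\label{theo:main}
Let Assumptions~\ref{hyp:xi} and~\ref{hyp:F} hold. For every initial point
$\zeta^0$, the iterates~(\ref{eq:GS}) satisfy, almost surely,
\[
z(\zeta^k)-y(\zeta^k)\to0\quad\text{and}\quad
\dist(y(\zeta^k),\sZ^\star)\to0 .
\]
Moreover, $\sum_{k<m}\EE\|z(\zeta^k)-y(\zeta^k)\|^2=O(\log m)$.
\end{theo}

Step 2 of the proof is a finite-time form of the recurrence of non-expansive
dynamics on their limit sets \cite{DS}. Here the orbit may have no limit set,
and Lemma~\ref{lem:long} supplies the compactness.

\begin{proof}
The claims on $z-y$ follow from Lemmas~\ref{lem:compare}
and~\ref{lem:burst}. Fix an outcome for which the almost sure conclusions of
Lemmas~\ref{lem:compare}--\ref{lem:shadow} hold, and suppose that
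$\Delta_k\triangleq\Delta(\zeta^k)$ does not tend to zero. Then there are
$a>0$ and infinitely many $t$ such that
\[
\Delta_t\geq2a,\qquad\Delta_k\leq2\Delta_t\quad\text{for }t/2\leq k\leq t .
\]
Indeed, take record times if $(\Delta_k)$ is unbounded, and a subsequence
converging to its upper limit otherwise. Below, $t$ tends to infinity along
these times. Constants may depend on $a$ and on the outcome, but not on $t$.

\emph{Step 1: a deterministic orbit.} Put $N=\lfloor t^{3/4}\rfloor$ and
$\tau=\lfloor\sqrt t\rfloor$. By Lemma~\ref{lem:burst}, there is
$s\in[t-4N,t-3N)$ with $q_s\leq1/N$. Let $m=t-s$, and consider the orbit
$\theta^j=\oT^j\zeta^s$ for $0\leq j\leq m$, with the notations of
Section~\ref{sec:mean}. Uniformly in $j$, Lemma~\ref{lem:shadow} gives
$\tn{\theta^j-\zeta^{s+j}}=o(1)$, and then Lemma~\ref{lem:compare}{\it iii)}
gives $\tn{\theta^j-\eta^{s+j}}\leq t^{1/8}$. Together with~(\ref{eq:kappa}),
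Lemma~\ref{lem:ref} and the choice of $t$, this yields
\begin{equation}
\label{eq:local}
\|r_j\|\leq Ct^{-3/8},\quad\tn{\theta^j}=o(\tau),\quad
\tn{y_j}\leq C\Delta_t .
\end{equation}
We also have $\|y_j\|\leq C+t^{1/8}$, since $y(\eta^{s+j})$ is bounded. Two
applications of~(\ref{eq:K3}) now give
\begin{align*}
|K_j-K(\eta^{s+j})|&\leq Ct^{-3/8}\,t^{1/8},\\
|K(\eta^{s+j})-K(\eta^s)|&\leq Ct^{-1/2}(1+Nt^{-1/2}).
\end{align*}
Hence $|K_i-K_j|\leq Ct^{-1/4}$ for all $i,j\leq m$.

\emph{Step 2: recurrence.} Apply Lemma~\ref{lem:long} with $R=C\Delta_t$,
$\omega=Ct^{-1/4}$ and $\delta_0\leq Ct^{-3/4}$. As $\tau^2/N\leq Ct^{1/4}$
and $\Delta_t\geq2a$, its right side is at most $C\Delta_t^2$ for every lag
$u<\tau$. Averaging over $u$, we find $i<N$ such that
\[
\frac1\tau\sum_{u=0}^{\tau-1}\tn{\theta^{i+u}-\theta^i}^2\leq C\Delta_t^2 .
\]
So at least half of these $\tau$ points lie in a ball of radius
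$\sqrt{2C}\,\Delta_t$ for the norm $\tn\cdot$. Since $\sZ$ is finite
dimensional, this ball is covered by $J$ sets of diameter at most
$\Delta_t/4$, where $J$ does not depend on $t$. There is therefore a set of at
least $\tau/(2J)$ indices in $[i,i+\tau)$ whose points are within $\Delta_t/4$
of each other.

Shift these indices forward so that the largest becomes $m$, and call the
resulting set $\mathcal J\subset(m-\tau,m]$. Since $\oT$ is non-expansive for
$\tn\cdot$,
\begin{equation}
\label{eq:rec}
\tn{\theta^j-\theta^m}\leq\Delta_t/4\qquad\text{for all }j\in\mathcal J .
\end{equation}
The function $\Delta$ is $1$-Lipschitz and $\theta^m-\zeta^t\to0$. For large
$t$, we get $\Delta(\theta^j)\geq\Delta_t/2\geq a$ for all $j\in\mathcal J$.

\emph{Step 3: contradiction.} Let $j_0=\min\mathcal J$. Take $c$ from
Lemma~\ref{lem:coercive}, and any $\varepsilon>0$. By~(\ref{eq:T2}),
(\ref{eq:coercive}) and~(\ref{eq:local}),
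\begin{align*}
\tn{\theta^{j_0}}^2-\tn{\theta^m}^2&\geq2\sum_{j_0\leq j<m}e_j\\
&\geq c\Delta_t\Bigl(\frac\tau{2J}-1\Bigr)-2\tau(\varepsilon+o(1)).
\end{align*}
By~(\ref{eq:local}) and~(\ref{eq:rec}), the left side is at most
$\Delta_t\cdot o(\tau)$. Dividing by $\tau\Delta_t$ and letting $t\to\infty$,
we obtain $c/(2J)\leq\varepsilon/a$. As $c$ and $J$ do not depend on
$\varepsilon$, this is a contradiction.
\end{proof}

\section{Random ADMM without Qualification}
\label{sec:admm}

We return to the network. Let $\sZ_\ell=\sX^{A_\ell}$, and let
$M:\sX^V\to\sZ$ map $x$ to the list of its restrictions to the components. By
Assumption~\ref{hyp:graph}, $\|Mx\|\geq\|x\|$. Put
\[
F(Mx)=\sum_{v\in V}f_v(x(v)),
\]
and $F=+\infty$ outside the range of $M$. Let $g$ be the indicator function of
the subspace of those $z\in\sZ$ whose blocks are all constant. By
connectivity, $g(Mx)$ is finite only if $x$ is constant. Under
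Assumption~\ref{hyp:f}, Assumption~\ref{hyp:F} therefore holds with
$\sZ^\star=\{M(u1_V):u\in\sX^\star\}$.

We recall the correspondence of \cite[Lemma~4]{IBCH}. Put
$\zeta_\ell^k=\lambda_\ell^k+\bar z_\ell^k1_{A_\ell}$. Each $\lambda_\ell^k$
has zero sum, so $z(\zeta^k)$ has blocks $\bar z_\ell^k1_{A_\ell}$. Completing
the squares in~(\ref{eq:x}) gives $y(\zeta^k)=Mx^k$. Hence
$\oS(\zeta^k)=\lambda^k+Mx^k$, and the asynchronous ADMM is the
iteration~(\ref{eq:GS}).

\begin{theo}
\label{theo:admm}
Let Assumptions~\ref{hyp:f}, \ref{hyp:graph} and~\ref{hyp:xi} hold. For every
penalty and every initial state, almost surely,
\[
\dist(x^k(v),\sX^\star)\to0\quad\text{and}\quad x^k(v)-x^k(w)\to0
\]
for all $v,w\in V$. In particular, if~(\ref{eq:pb}) has a unique minimizer,
every estimate converges to it almost surely.
\end{theo}
\begin{proof}
We have $\min_{u\in\sX^\star}\|x^k-u1_V\|\leq\dist(Mx^k,\sZ^\star)$, and the
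right side tends to zero by Theorem~\ref{theo:main}.
\end{proof}

In \cite{IBCH}, agent $v$ stores the value $x^j(v)$ that it sent at its last
activation before time $k$. Almost surely $k-j=O(\log k)$, and the steps in
between are $O(k^{-\alpha/2})$ by Lemma~\ref{lem:burst}. So
$x^j(v)-x^k(v)\to0$, and the theorem also holds for the stored values. When
there are several minimizers, we do not claim that the estimates settle on one
of them.

\section{Pairwise Activations on Large Networks}
\label{sec:large}

No multiplier enters Lemma~\ref{lem:short} or
inequalities~(\ref{eq:restart}) and~(\ref{eq:global}), and their constants do
not depend on the dimension. We use this in a learning scenario, where each
agent builds its cost from its own data. Put $n=|V|\geq2$.

\begin{hyp}
\label{hyp:large}
{\it i)} The graph $G$ is connected with degrees at most $d$. The components
are its edges, and each $\xi^k$ is a single edge.\\
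{\it ii)} The $f_v$ are i.i.d.\ random functions, independent of $(\xi^k)$.
Their domain is a fixed compact convex set $\cC$, on which they are convex and
$\Lambda$-Lipschitz. The risk $\varphi\triangleq\EE f_v$ is finite on $\cC$.\\
{\it iii)} We have $\lambda^0=0$, and all the $\bar z_\ell^0$ equal a fixed
point $u_0$ of the set $\cC$.
\end{hyp}

For the gossip scheme of \cite[Section~VI]{IBCH} with uniform wake-up
probabilities, one can take $\kappa=d$. For $x\in\cC^V$, define the total
excess risk and the total disagreement by
\begin{align*}
\cR(x)&=\sum_{v\in V}\bigl(\varphi(x(v))-\min\nolimits_{\cC}\varphi\bigr),\\
\cD(x)&=\sum_{\{v,w\}\in E}\|x(v)-x(w)\|^2 .
\end{align*}
In this section, $\lesssim$ hides a factor which depends only on $\rho$,
$\Lambda$, $d$, $\kappa$, $\dim\sX$ and the diameter of $\cC$. Expectations
are over the costs and the activations.

\begin{theo}
\label{theo:large}
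Let Assumptions~\ref{hyp:xi} and~\ref{hyp:large} hold, and put
$\beta=\gamma/50$. Whenever $t\triangleq k/n\geq2$, the last iterate satisfies
\begin{equation}
\label{eq:last}
\frac{\EE\,\cR(x^k)}n\lesssim\frac1{\sqrt n}+t^{-\beta},\qquad
\frac{\EE\,\cD(x^k)}n\lesssim t^{-\beta}.
\end{equation}
On average over the iterations,
\begin{align}
\frac1k\sum_{j<k}\frac{\EE\,\cR(x^j)}n&\lesssim
\frac1{\sqrt n}+\Bigl(\frac{\log t}t\Bigr)^{1/4},\label{eq:avR}\\
\frac1k\sum_{j<k}\frac{\EE\,\cD(x^j)}n&\lesssim\frac{\log t}t .\label{eq:avD}
\end{align}
\end{theo}

The term $n^{-1/2}$ is the usual statistical error for $n$ samples of a
Lipschitz convex loss. The exponent $\beta$ is small and we have not optimized
it. The point of~(\ref{eq:last}) is its uniformity: any accuracy above the
order of the statistical error is reached after a number of activations per
agent which does not depend on the size of the network.

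We first need a statistical estimate. Put
$\bar f(x)=\sum_vf_v(x(v))-\min_u\sum_vf_v(u)$ and
\begin{align*}
\Gamma(s)&=\sup_{x\in\cC^V}\{\cR(x)-\bar f(x)-s\cD(x)\},\\
\Gamma_0(s)&=\sup_{x\in\cC^V}\{-\bar f(x)-s\cD(x)\}.
\end{align*}

\begin{lemma}
\label{lem:stat}
For $s\geq1$, we have $\EE\,\Gamma(s)\lesssim\sqrt n+ns^{-1/3}$ and
$\EE\,\Gamma_0(s)\lesssim ns^{-1/5}$.
\end{lemma}
\begin{proof}
Since $\EE\min_u\sum_vf_v(u)\leq n\min_\cC\varphi$,
\[
\EE\,\Gamma(s)\leq\EE\sup_x\Bigl\{\sum_v(\varphi-f_v)(x(v))-s\cD(x)\Bigr\}.
\]
By symmetrization, we may replace the sum by $2\sum_v\epsilon_vf_v(x(v))$,
with independent random signs $\epsilon_v$. By Jensen's inequality, we may
then replace it by $\sqrt{2\pi}\sum_v\psi_vf_v(x(v))$, with independent
standard Gaussian variables $\psi_v$.

The Sudakov-Fernique inequality \cite[Th.~2.2.3]{AT} states that if two
bounded Gaussian processes have the same means, and the increments of the
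first have smaller variances, then the first has the smaller expected
supremum. We apply it conditionally on the costs. With independent standard
Gaussian vectors $\chi_v$ in $\sX$, it bounds $\EE\,\Gamma(s)$ by
\[
\EE\sup_{x\in\cC^V}\Bigl\{\sqrt{2\pi}\,\Lambda\sum_v\ip{\chi_v}{x(v)-u_0}
-s\cD(x)\Bigr\}.
\]
Let $\mu>0$. Add and subtract $\mu\|x-u_01_V\|^2\lesssim\mu n$, and maximize
the resulting quadratic over all of $\sX^V$. If $\mathcal L$ is the Laplacian
matrix of $G$, this gives
\[
\EE\,\Gamma(s)\lesssim\mu n+\tr\bigl[(\mu\oI+s\mathcal L)^{-1}\bigr].
\]
For $1\leq m\leq n$, each vertex $v$ belongs to a connected set of $m$
vertices. For $w$ in this set and $h\in\RR^V$, we have
$h(v)^2\leq2h(w)^2+2m\ip h{\mathcal Lh}$. Averaging over $w$,
\[
(\mu\oI+s\mathcal L)^{-1}_{vv}
=\sup_{h\neq0}\frac{h(v)^2}{\mu\|h\|^2+s\ip h{\mathcal Lh}}
\leq\frac2{m\mu}+\frac{2m}s .
\]
The choice $m=\min(n,\lceil s^{2/3}\rceil)$ and $\mu=m^{-1/2}$ proves the
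first claim.

As $\Gamma_0\leq\Gamma$, the second claim follows when $n\geq s^{2/5}$.
Otherwise, note that $\|x(v)-x(w)\|\leq\sqrt{n\cD(x)}$ for all $v,w$. Hence
$-\bar f(x)\leq\Lambda n\sqrt{n\cD(x)}$, and
$\Gamma_0(s)\lesssim n^3/s\leq ns^{-1/5}$.
\end{proof}

\noindent\emph{Proof of Theorem~\ref{theo:large}.}
Given the costs, Assumptions~\ref{hyp:f} and~\ref{hyp:graph} hold. We
normalize as in Section~\ref{sec:mean}, placing the origin of $\sZ$ at
$M(u^\star1_V)$, where $u^\star$ is the minimizer of~(\ref{eq:pb}) of least
norm. If $x$ is the vector of estimates attached to a state $\zeta$, then
$e=\bar f(x)$ and $\cD(x)\leq2\|r\|^2$. Therefore
\begin{gather}
\cR(x)\leq e+2s\|r\|^2+\Gamma(s),\label{eq:Re}\\
-e\leq2s\|r\|^2+\Gamma_0(s).\label{eq:eGamma}
\end{gather}
All the $p_\ell$ are of order $1/n$, so $\tn\cdot^2$ is of order $n\|\cdot\|^2$.
At every state, $\|y\|^2\lesssim n$ and $|e|\lesssim n$. Initially,
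$\|\zeta^0\|^2\lesssim n$ and $q_0\lesssim n$.

\emph{Step 1: residuals.} By~(\ref{eq:T2}), $\tn{\eta^j}^2\lesssim n^2+nj$.
Put $j_0=\lceil1/p_{\min}\rceil$. For the orbit $\eta$ and $j\geq j_0$,
Lemma~\ref{lem:short} gives $b_{4j}^2-\frac12b_j^2\lesssim n$, while
$b_{j_0}^2\leq j_0\delta_0\lesssim n$. As in Lemma~\ref{lem:ref}, it follows
that $b_j^2\lesssim n$ for all $j\geq j_0$. By~(\ref{eq:kappa}),
\begin{equation}
\label{eq:refn}
\|r(\eta^j)\|^2\lesssim n^2/(n+j)\qquad\text{for all }j\geq0 .
\end{equation}
Now~(\ref{eq:global}) yields
\begin{equation}
\label{eq:energy}
\EE\tn{\zeta^k-\eta^k}^2+\sum_{j<k}\EE\,q_j\lesssim n^2\log t,
\end{equation}
which proves~(\ref{eq:avD}). Next, by~(\ref{eq:K1}),
\begin{align*}
\EE\tn{\zeta^{j+1}}^2-\EE\tn{\zeta^j}^2
&=\EE[q_j-2\ip{r(\zeta^j)}{\zeta^j}]\\
&\leq-2\,\EE\,e(\zeta^j),
\end{align*}
so $\sum_{j<k}\EE\,e(\zeta^j)\lesssim n^2$. Averaging~(\ref{eq:Re}) with
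$s=(t/\log t)^{3/4}$, and using~(\ref{eq:energy}) and Lemma~\ref{lem:stat},
proves~(\ref{eq:avR}).

\emph{Step 2: size of the state.} Sum~(\ref{eq:T2}) along $\eta$, and
use~(\ref{eq:eGamma}) with $s=\sqrt t$, Lemma~\ref{lem:stat}
and~(\ref{eq:refn}). We get
\[
\EE\tn{\eta^k}^2\lesssim n^2(1+\sqrt t\log t+t^{9/10}).
\]
With~(\ref{eq:energy}), this gives $\EE\|\zeta^k\|^2\lesssim nt^{9/10}$.

\emph{Step 3: the last iterate.} We use the hole-filling device of
\cite{Widman}. Put $W(m)=\sum_{k-m\leq j<k}\EE\,q_j$. If $2m\leq k$ and
$k-2m\leq i<k-m$, then~(\ref{eq:restart}) with $\sigma=i$ and $\sigma'=k$
gives $W(m)\leq32\kappa m\,\EE\,q_i$. Averaging over $i$,
\[
W(m)\leq32\kappa\,(W(2m)-W(m)).
\]
Hence $W(m)\leq2^{-\gamma}W(2m)$, and by iteration
$W(m)\leq(2m/k)^\gamma W(k)$ for $1\leq m\leq k$.

Take $m=\lceil kt^{-1/20}\rceil$. Choose $i\in[k-m,k)$ with
$\EE\,q_i\leq W(m)/m$, and put $\theta=\oT^{k-i}\zeta^i$.
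By~(\ref{eq:restart}), (\ref{eq:kappa}) and~(\ref{eq:energy}),
\begin{align}
\EE\|\zeta^k-\theta\|^2&\lesssim W(m)/n\lesssim nt^{-\gamma/20}\log t,
\label{eq:close}\\
\EE\|r(\theta)\|^2&\lesssim W(k)/m\lesssim nt^{-19/20}\log t .
\label{eq:slow}
\end{align}
Step 2 and~(\ref{eq:close}) give $\EE\|\theta\|^2\lesssim nt^{9/10}$.
By~(\ref{eq:K1}) and the Cauchy-Schwarz inequality,
$\EE\,e(\theta)\lesssim nt^{-1/40}\sqrt{\log t}$. If $x$ is the vector of
estimates attached to $\theta$, then~(\ref{eq:Re}) with $s=\sqrt t$ gives
\[
\EE\,\cR(x)\lesssim\sqrt n+nt^{-1/40}\sqrt{\log t}.
\]
Finally, since $y$ and $r$ are $1$-Lipschitz,
\begin{align*}
\cR(x^k)&\leq\cR(x)+\Lambda\sqrt n\,\|\zeta^k-\theta\|,\\
\cD(x^k)&\leq4\|r(\theta)\|^2+4\|\zeta^k-\theta\|^2 .
\end{align*}
Taking expectations and using~(\ref{eq:close}) and~(\ref{eq:slow})
proves~(\ref{eq:last}). \hfill$\blacksquare$

\end{document}
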